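# Metric Entropy and the Efficiency of Rectangular Subdivision in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the size of rectangular branch and bound trees when the number $n$ of branching variables is large. The bounding operation is assumed to return a lower bound and a feasible point whose values differ by at most a fixed function of the longest side of the rectangle. Let $N$ be the number of cubes needed to cover the near-optimal sets, summed over dyadic scales, the cubes being smaller than the scale by a factor $O(\log\log n)$. For each fixed $\kappa\in(0,1]$ we give a strategy with restarts that computes $O(nN^{2+\kappa})$ bounds and ends with a tree of $O(nN^{1+\kappa})$ rectangles. The factor $\log\log n$ is necessary. If it is replaced by one of smaller order, the smallest tree of axis-parallel cuts is not polynomially bounded in $n$ and $N$, even for a separable concave quadratic function over a polytope with secant bounds. Bisection and $\omega$-subdivision can need $2^{\Omega(n)}$ rectangles when $N=1$. As applications, the same strategy gives quasi-polynomial approximation schemes, in additive error, for several normalized classes of nonconvex programs.

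**Key words.** Branch and bound, global optimization, subdivision strategy, $\omega$-subdivision, metric entropy, concave minimization.

## 1. Introduction

Consider the problem

$$\text{minimize } f(x,z)\quad\text{s.t. } (x,z)\in\Omega, \tag{1}$$

where $\Omega$ is nonempty and compact, $f$ is continuous, and the projection $D$ of $\Omega$ on the $x$-space lies in a rectangle $M_0\subset R^n$. A rectangular algorithm subdivides $M_0$. The variables $z$, which may be absent, are not subdivided. Let $f^*$ be the optimal value, $\varepsilon>0$ the tolerance, and $\delta(M)$ the longest side of a rectangle $M$.

We assume throughout that the bounding operation returns, for each rectangle $M\subset M_0$, a lower bound $\beta(M)$ for $f$ over the feasible points with $x\in M$. If $M$ misses $D$, then $\beta(M)=+\infty$. Otherwise it also returns a feasible point $(\omega(M),\zeta(M))$ with $\omega(M)\in M$ and

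$$f(\omega(M),\zeta(M))-\beta(M)\le\Phi(\delta(M)), \tag{2}$$

where $\Phi$ is nondecreasing and $\Phi(t)\to0$ as $t\to0$. The model case is the secant bound for separable concave minimization over a polytope [9].

Tuy [22] asked how the choice of the subdivision point affects convergence and efficiency. He showed that exhaustiveness can be relaxed, and that every rectangular process is weakly exhaustive. He attributed the slowness of bisection in part to its ignoring the problem. For separable concave quadratic programs he suggested that the most efficient choice is the $\omega$-subdivision, which cuts through $\omega(M)$.

Convergence is now well understood, even for simplicial $\omega$-subdivision [15], and finite rectangular variants are known [20]. Work on efficiency includes the optimization of a single branching step [6, 21] and approximation schemes for knapsack and scheduling problems [8]. The general question remains: what determines the size of the tree when the subdivision points are well chosen?

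There is a natural candidate. Put $\delta_k=2^{-k}\delta(M_0)$. Let $X(\eta)$ be the set of $x$ for which some feasible $(x,z)$ has $f(x,z)\le f^*+\eta$, and let $\mathcal N(X,t)$ be the least number of axis-parallel cubes of side $t$ that cover $X$. By (2), a rectangle with $\delta(M)\le\delta_k$ and $\beta(M)\le f^*$ meets $X(\Phi(\delta_k))$. For a *margin* $\lambda\ge1$ we therefore define

$$N(\lambda)=\sum_{k\ge0:\ \Phi(\delta_k)>\varepsilon}\mathcal N\Big(X(\Phi(\delta_k)),\ \frac{\delta_k}{4\lambda}\Big). \tag{3}$$

Such counts underlie the analysis of the cluster effect [7, 24] and of optimistic tree search [17]. If $M_0$ is a cube, best-first bisection of a longest side makes at most $4^nN(1)$ steps. Because of the factor $4^n$, this estimate is exponential however small the near-optimal sets are. Piyavskii's method avoids such a factor in the number of function evaluations [5], but it solves a global optimization problem at every step.

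The aim of this paper is to remove the exponential factor and to determine the price of doing so. Under assumption (2) alone, we give a strategy with restarts whose total work is polynomial in $n$ and $N(\lambda)$, with $\lambda=O(\log\log n)$. It needs no knowledge of $\Phi$ or of the sets $X(\eta)$. We then show that no tree of axis-parallel cuts can satisfy such a bound in general with $\lambda=o(\log\log n)$.

The strategy uses the points $\omega(M)$ in the opposite way to the $\omega$-subdivision: it stores them and arranges that few of them lie near each cut. Partition points have been placed on both sides of a relaxed solution before, for instance in [18]. Our cuts are chosen by an argument that Indyk [12] devised for nearest neighbour search in the maximum norm. We extend it to cubes of unequal sizes and apply it to sets that are accessible only through the bounding operation. Andoni, Croitoru and Pătraşcu [2] proved Indyk's factor optimal for a class of decision trees on finite point sets. Our lower bound concerns a convex feasible set and uses a different construction.

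Section 2 establishes the subdivision theorem, and Section 3 derives the algorithm. Section 4 proves that the margin is necessary. Section 5 gives applications, and Section 6 compares the strategy with bisection and $\omega$-subdivision.

## 2. A General Subdivision Theorem

A *cut* replaces a rectangle by the two closed rectangles into which a hyperplane $x_j=t$ divides it. A subdivision via $(w,J)$ in the sense of [22] is a succession of cuts, so it suffices to consider finite binary trees of cuts. All cubes are closed and axis-parallel.

DEFINITION. A tree *resolves* a cube $Q$ with margin $\lambda$ if every leaf $M$ that meets $Q$ satisfies $\delta(M)\le\lambda\delta(Q)$.

One cube can be resolved with $2n$ cuts. With several cubes, the difficulty is that a cut made for one of them may pass through many others, which must then be resolved on both sides.

Fix $\kappa\in(0,1]$ and put

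$$\theta=1+\kappa,\qquad u=2\log_2\frac{256\,n}{\kappa^4},\qquad B=\frac u\kappa,$$

$$K=\min\{k\in\mathbb N:\theta^k\ge B\},\qquad \lambda_n=4(K+1).$$

For fixed $\kappa$ we have $\lambda_n=O(\log\log n)$. For example, $\lambda_n\le28$ when $\kappa=1$ and $n\le2^{24}$.

THEOREM 1. *For any $m$ cubes in $R^n$, of arbitrary positive sizes, there is a tree with root $M_0$ and at most $(4n/\kappa)\,m^{1+\kappa}$ cuts that resolves all of them with margin $\lambda_n$. For fixed $\kappa$ it can be constructed with a number of arithmetic operations polynomial in $n$ and $m$.*

*Proof.* We construct a tree whose root is the whole space. Such a tree can be restricted to any rectangle by skipping each cut that does not properly divide the current piece. Each new leaf is contained in an old one, so resolved cubes remain resolved. Put $A=4n/\kappa$ and $b=2^{-B}$. We use induction on $m$, the case $m=0$ being trivial.

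Let $q=\lceil bm\rceil$ and let $\sigma$ be the $q$-th largest side among the cubes. At least $q$ cubes have side at least $\sigma$, and fewer than $bm$ have side greater than $\sigma$. Let $c_j$ be a median of the $j$-th coordinates of the centres.

Fix $j$ and put $t_k=c_j+2k\sigma$. Let $e_k$ be the fraction of the cubes contained in $\{x_j>t_k\}$, and let $y_k=e_k+b$. Then $e_k\le e_0\le1/2$ and $y_k<1$. A cube of side at most $\sigma$ that meets $\{x_j\ge t_k\}$ is contained in $\{x_j>t_{k-1}\}$. Hence, for $k\ge1$,

$$\begin{aligned}&\{x_j\le t_k\}\text{ meets }(1-e_k)m\text{ cubes},\\ &\{x_j\ge t_k\}\text{ meets at most }y_{k-1}m\text{ cubes}.\end{aligned} \tag{4}$$

Call the cut $x_j=t_k$ *good* if $1\le k\le K$ and $y_{k-1}^\theta\le e_k$. Good cuts at the positions $c_j-2k\sigma$ are defined symmetrically.

*Case 1: there is a good cut.* Make it, and in each halfspace use the tree for the cubes that meet that halfspace. Write $e=e_k$. Since $e>0$, we have $em\ge1$, and both families have fewer than $m$ members. Moreover,

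$$(1-e)^\theta\le(1-e)(1-\kappa e)\le1-e-\kappa e/2 .$$

By (4), the number of cuts is at most

$$1+Am^\theta\big[(1-e)^\theta+e\big]\le Am^\theta+1-\tfrac12A\kappa\,em^\theta\le Am^\theta .$$

*Case 2: there is no good cut.* For each coordinate and each of the two directions we then have $y_k<y_{k-1}^\theta+b$ for $1\le k\le K$. The function $y\mapsto y^\theta$ is increasing and has slope at most $\theta$ on $[0,1]$. Starting from $y_0\le\frac12+b$, induction gives

$$y_k\le2^{-\theta^k}+b(1+\theta+\dots+\theta^k).$$

Since $B\le\theta^K<\theta B$, it follows that $y_K\le b\,\theta^{K+1}/\kappa\le4bB/\kappa$. Now $u\ge16$, so $u^2\le2^{u/2}=256n/\kappa^4$. Therefore

$$y_K^\theta\le b\cdot b^\kappa\Big(\frac{4B}\kappa\Big)^2=b\,2^{-u}\,\frac{16u^2}{\kappa^4}\le\frac b{16n}. \tag{5}$$

Make the $2n$ cuts $x_j=c_j\pm2(K+1)\sigma$ in succession, each time cutting the piece that contains $c$. By (4), each of the $2n$ outer pieces meets at most $y_Km<m$ cubes, where $y_K$ refers to the corresponding direction. In each outer piece use the tree for the cubes that meet it.

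The central piece is a cube of side $\lambda_n\sigma$. It is already small enough for the $q$ largest cubes, so there we use the tree for the other $m-q$. By (5), the number of cuts is at most

$$2n+A\frac b8m^\theta+A(m-q)^\theta\le Am^\theta+2n+A\frac b8m^\theta-Aqm^\kappa .$$

This is at most $Am^\theta$, because $qm^\kappa\ge\max\{1,bm^\theta\}\ge\frac12+\frac b2m^\theta$ and $A/2\ge2n$.

Each step requires only sorting and counting, which proves the last assertion. □

REMARK. The alternative between a good cut and a doubly exponential decay of the fractions $e_k$ is Indyk's [12]. The choice of $\sigma$ as a quantile is what allows unequal sizes. It lets one tree serve all the scales in (3), so that their contributions are added and not multiplied.

## 3. An Algorithm with Restarts

Say that a rectangle $M$ has *rank* $k$ if $\delta_{k+1}<\delta(M)\le\delta_k$. Call a tree with root $M_0$ an *$\varepsilon$-certificate* if every leaf $M$ satisfies $\beta(M)\ge f^*-\varepsilon$. Any rectangular algorithm that terminates with tolerance $\varepsilon$ produces such a tree.

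The following algorithm keeps a list $\mathcal Q$ of cubes. As in [23], the subdivision may be restarted from the root.

1) Set $\mathcal Q=\emptyset$.

2) Construct the tree of Theorem 1 for $\mathcal Q$ and apply the bounding operation to every leaf. Let $\gamma$ be the best feasible value found so far.

3) Select a leaf $M$ with the least $\beta(M)$. If $\beta(M)\ge\gamma-\varepsilon$, terminate.

4) Let $k$ be the rank of $M$. Add to $\mathcal Q$ the cube with centre $\omega(M)$ and side $\delta_{k+1}/\lambda_n$, and return to 2).

THEOREM 2. *Assume (2) and let $N=N(\lambda_n)$. The algorithm terminates after at most $N+1$ rounds, with a feasible point of value at most $f^*+\varepsilon$ and an $\varepsilon$-certificate. Each of its trees has at most $1+(4n/\kappa)N^{1+\kappa}$ leaves. Hence it computes at most*

$$(N+1)\Big(1+\frac{4n}\kappa N^{1+\kappa}\Big)$$

*bounds in all.*

*Proof.* The leaves cover $D$, so the selected leaf has $\beta(M)\le f^*$. On termination this gives $\gamma\le f^*+\varepsilon$, and every leaf has a bound at least $\gamma-\varepsilon\ge f^*-\varepsilon$.

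Suppose that the algorithm does not terminate in a given round. By (2),

$$\varepsilon<\gamma-\beta(M)\le f(\omega(M),\zeta(M))-\beta(M)\le\Phi(\delta(M)).$$

Thus $\delta(M)>0$, and the rank $k$ of $M$ satisfies $\Phi(\delta_k)>\varepsilon$. Since $\beta(M)\le f^*$, we also have $\omega(M)\in X(\Phi(\delta_k))$.

Let $Q$ be a cube added earlier for a leaf of the same rank. The current tree resolves $Q$, whereas $\delta(M)>\delta_{k+1}=\lambda_n\delta(Q)$. Hence $M$ misses $Q$, and in particular $\omega(M)\notin Q$. Any two centres $\omega,\omega'$ of rank $k$ therefore satisfy

$$\|\omega-\omega'\|_\infty>\frac{\delta_k}{4\lambda_n}. \tag{6}$$

A cube of side $\delta_k/(4\lambda_n)$ contains at most one of them, so their number is at most the $k$-th term of (3). Consequently $|\mathcal Q|\le N$ throughout, and Theorem 1 gives the remaining assertions. □

The algorithm also profits from bounds that are better than (2) guarantees. It competes with every cover of $D$ by cubes that can be discarded with room to spare.

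COROLLARY 1. *Assume (2), and assume that $\beta(M')\ge\beta(M)$ whenever $M'\subset M$. Suppose that $D$ is covered by $N^*$ cubes $P$, of any sizes, such that $\beta(\tilde P\cap M_0)\ge f^*-\varepsilon$, where $\tilde P$ is $P$ enlarged $9\lambda_n$ times about its centre. Let $S$ be the number of indices $k\ge0$ with $\Phi(\delta_k)>\varepsilon$. Then one of the first $SN^*+1$ trees is an $\varepsilon$-certificate.*

*Proof.* If the current tree is not a certificate, the selected leaf has $\beta(M)<f^*-\varepsilon$. Let $k$ be its rank, and choose a cube $P$ of the cover containing $\omega(M)$. By monotonicity $M\not\subset\tilde P$, so

$$\delta_k\ge\delta(M)>\tfrac12(9\lambda_n-1)\delta(P)\ge4\lambda_n\delta(P).$$

By (6), each pair $(P,k)$ arises in at most one such round. □

REMARKS. (i) Covering numbers are the right measure when (2) is sharp. Let $\Phi(t)=Gt^p$ with $G,p>0$, and suppose that $\beta(M)$ always falls short of the true minimum on $M$ by at least $c\,\Phi(\delta(M))$, with $c>0$. If $\Phi(\delta_k)>\varepsilon$, then any leaf of an $\varepsilon$-certificate that meets $X(\Phi(\delta_k))$ has $\delta(M)\le(2/c)^{1/p}\delta_k$. Each term of (3), taken with cubes of this side, is then a lower bound for every strategy.

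(ii) If the near-optimal sets are thick in all $n$ directions, the margin can cost a factor of order $\lambda_n^n$, and Theorem 2 does not improve on bisection. The gain occurs when $\log N$ is small compared with $n$.

## 4. Necessity of the Margin

It is natural to suspect that the factor $\log\log n$ comes only from the proof, or that convexity of the feasible set removes it. Neither is the case.

Recall the secant bound for a separable concave function $f(x)=\sum f_j(x_j)$ on a polytope $D$. Each $f_j$ is replaced by the affine function that agrees with it at the endpoints of the $j$-th side of $M$. Then $\beta(M)$ and $\omega(M)$ are the minimum and a minimizer of the resulting function on $D\cap M$.

THEOREM 3. *For every integer $d\ge4$ there are a dimension $n$ with $d\le\log_2\log_2n\le2d$ and a polytope $D\subset M_0=[-d,d]^n$ with the following properties. Consider the minimization of*

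$$f(x)=-\frac1{nd^2}\sum_{v=1}^nx_v^2$$

*over $D$, with secant bounds, $\Phi(t)=t^2/(4d^2)$ and $\varepsilon=1/4$. Then*

(a) *$N(\lambda)\le2^{10\lambda\sqrt n/d}$ for $1\le\lambda\le d/4$;*

(b) *every $\varepsilon$-certificate has at least $2^{\sqrt n/4}$ leaves.*

*Proof.* Put

$$w_l=d\,2^l\quad(1\le l\le d),\qquad W=2^{w_d},\qquad n_l=W2^{w_l},\qquad n=n_d=W^2 .$$

Then $\log_2\log_2n=d+1+\log_2d\in[d,2d]$ and $W\ge4w_d$.

Take a forest with levels $1,\dots,d$, in which level $l$ has $n_l$ nodes and all nodes of a level have equally many children. The coordinates of $R^n$ are indexed by the nodes of level $d$. Write $a\preceq a'$ if $a$ equals $a'$ or is an ancestor of it. For a node $a$ of level $l$, put $w(a)=w_l$ and let $\chi_a\in\{0,1\}^n$ be the indicator vector of $\{v:a\preceq v\}$. This set has $n/n_l$ elements. Define

$$D=\Big\{\sum_au_a\chi_a:\ |u_a|\le1,\ \sum_aw(a)|u_a|\le W\Big\}.$$

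Clearly $D\subset M_0$. The secant error of each term is at most $\delta(M)^2/(4nd^2)$, so (2) holds with the stated $\Phi$.

(a) Only $k=0$ contributes to (3), and $X(1)=D$. Hence $N(\lambda)=\mathcal N(D,t)$ with $t=d/(2\lambda)\in[2,d]$. Put $\rho=t/2\ge1$.

Given $x=\sum u_a\chi_a\in D$, let $x_a=\sum_{a'\preceq a}u_{a'}$. For $\vartheta$ uniform on $[0,\rho)$, put $m_a=\lfloor(x_a+\vartheta)/\rho\rfloor$. Let $p_a$ be $m_a$ minus the value of $m$ at the parent of $a$, with $p_a=m_a$ on level 1. Then $p_a\in\{0,\pm1\}$, and $p_a\ne0$ with probability $|u_a|/\rho$. So for some $\vartheta$,

$$\sum_aw(a)|p_a|\le\frac{2W}t. \tag{7}$$

Since $|x_v-\rho m_v|\le\rho$ for every coordinate $v$, the point $x$ lies in the cube of side $t$ centred at $\rho\sum p_a\chi_a$.

To count the vectors $p$ that satisfy (7), sum $4^{2W/t-\sum w(a)|p_a|}$ over all $p$ with entries in $\{0,\pm1\}$. Their number is at most

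$$4^{2W/t}\prod_l\big(1+2\cdot4^{-w_l}\big)^{n_l}\le2^{4W/t}\exp\Big(2W\sum_l2^{-w_l}\Big)\le2^{4W/t}\exp(4W4^{-d})\le2^{5W/t}.$$

This proves (a).

(b) For $x\in D$ we have $\|x\|_1\le(n/n_1)\sum|u_a|\le n4^{-d}$ and $\|x\|_\infty\le d$. Hence $f^*>-1/4$. On an uncut side $[-d,d]$ the secant equals $-1/n$, and all secants are nonpositive. A leaf $M$ of a certificate has $\beta(M)>-1/2$. Therefore

$$\text{every leaf that meets }D\text{ has more than }n/2\text{ of its sides cut.} \tag{8}$$

We define a random walk down the certificate, carrying a point $x\in D$ that lies in the current rectangle. Initially $x=0$ and all components of the forest are *free*. The point $x$ vanishes on every free component. The *weight* of $x$ is $\sum w(a)|u_a|$ for the coefficients constructed below.

Suppose that the current rectangle is cut at $x_v=t$, where $|t|<d$. If the component of $v$ is not free, move to a child containing $x$, with a fixed rule for ties. If it is free, give the cut the following attributes:

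- its *sign* $\sigma$ is $1$ if $t\ge0$, and $-1$ otherwise;
- its *level* is $l=\lfloor|t|\rfloor+1$;
- its *node* is the node $a\preceq v$ of level $l$.

The *near* child is the one on which $\sigma x_v\le|t|$. It contains $x$. Call the cut *new* if no earlier cut of the walk with the same sign had a node $a'\preceq a$.

If the cut is new and the weight of $x$ is at most $W/2$, then with probability $2^{-w_l}$ we *jump*. This means that we move to the other child, add $\sigma\sum_{a'\preceq a}\chi_{a'}$ to $x$, and declare the component no longer free. In all other cases we move to the near child.

A jump increases the weight by $w_1+\dots+w_l<2w_l\le W/2$, so $x$ stays in $D$. We check that it also stays in the current rectangle. After the jump, for $v'$ in this component, $\sigma x_{v'}$ is the number of nodes that precede both $a$ and $v'$ in the order $\preceq$. In particular $\sigma x_v=l>|t|$, as the present cut requires.

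At every earlier cut $x_{v'}=t'$ in this component, the walk chose the near child. If that cut had the opposite sign, its constraint holds because $\sigma x_{v'}\ge0$. If it had the same sign, its node does not precede $a$, since the present cut is new. That node has level $\lfloor|t'|\rfloor+1$, so $\sigma x_{v'}\le\lfloor|t'|\rfloor\le|t'|$. Coordinates in other components do not change.

Now fix a leaf that the walk can reach. The path to it determines all the choices made, and we bound its probability.

If the final weight exceeds $W/2$, the numbers $w_l$ of the jumps have sum greater than $W/4$. The probability is then at most $2^{-W/4}$.

Otherwise a jump was possible at every new cut. There were at most $W$ jumps, among $n_1=W4^d$ components of equal size. So fewer than $n/4$ coordinates lie in components that are not free at the end. By (8), more than $n/4$ coordinates in free components have been cut.

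Each of these coordinates lies below the node of a new cut at which the walk did not jump. Indeed, take any cut of that coordinate, with node $a$, and then the earliest cut of the same sign whose node precedes $a$. Summing over the new cuts without a jump, we obtain $\sum n/n_l>n/4$, that is, $\sum2^{-w_l}>W/4$. The probability is therefore at most

$$\prod(1-2^{-w_l})\le e^{-W/4}.$$

The probabilities of the leaves sum to 1, so there are at least $2^{W/4}$ leaves. □

COROLLARY 2. *Let $C\ge1$. Suppose that every separable concave quadratic minimization problem over a polytope in $R^n$, with secant bounds satisfying (2), has an $\varepsilon$-certificate with at most $(nN(\lambda))^C$ leaves whenever $N(\lambda)\ge1$, where $\lambda=\lambda(n)\ge1$. Then $\lambda(n)>(\log_2\log_2n)/(160C)$ for infinitely many $n$.*

*Proof.* If $\lambda(n)\le d/(80C)$ in Theorem 3, then $(nN(\lambda))^C\le n^C2^{\sqrt n/8}$. For large $d$ this contradicts (b). □

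REMARK. The obstruction is that a cover may round each point at levels chosen for that point, whereas a tree must commit itself to its cuts. The set $D$ is of the kind studied in the theory of summation operators on trees [13]. The random walk is a form of the asymmetric Prover–Delayer argument of [4].

## 5. Applications

To apply Theorem 2 it is enough to estimate $\mathcal N(D,t)$. The estimate is used only in the analysis, and the algorithm is the same in every case. Here $\kappa$ is fixed, $n\ge3$, and $|\cdot|$ is the Euclidean norm.

The following estimates are known in substance, (a) from learning theory [25] and (b) from the sampling argument of [14]. We include the short proofs.

LEMMA 1. *Let $A$ be a matrix with rows $a_1,\dots,a_n$.*

(a) *If $|a_j|\le1$ for all $j$, then $\{Ay:|y|\le R\}$ can be covered by $(2e(1+n/k))^k$ cubes of side $t$, where $k=\lceil4R^2/t^2\rceil$.*

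(b) *If $A$ is $n\times n$ with entries in $[-1,1]$, then the image of the standard simplex can be covered by $n^k$ cubes of side $t$, for any integer $k>8t^{-2}\ln(2n)$.*

*Proof.* (a) Given $y$, put $c^0=0$. For $j=1,\dots,n$ let $m_j$ be an integer nearest to $a_j\cdot(y-c^{j-1})/t$, and put $c^j=c^{j-1}+\frac t2m_ja_j$. Since $m_j\,a_j\cdot(y-c^{j-1})\ge tm_j^2/2$, we get

$$|y-c^j|^2\le|y-c^{j-1}|^2-t^2m_j^2/4 .$$

Hence $\sum|m_j|\le\sum m_j^2\le k$. There are at most $2^k\binom{n+k}k$ such integer vectors. Each of them determines the points $c^j$, and with them a cube of side $t$ containing $Ay$.

(b) Let $\bar y$ be the average of $k$ independent random vertices of the simplex, each with mean $y$. By Hoeffding's inequality, $\|A\bar y-Ay\|_\infty>t/2$ has probability at most $2ne^{-kt^2/8}<1$. There are at most $n^k$ such averages. □

### I. SEPARABLE CONCAVE PROGRAMS

Consider the problem

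$$\text{minimize } h(y)+\sum_{j=1}^nf_j(x_j)\quad\text{s.t. } x_j=a_j\cdot y,\ y\in P .$$

Here $P$ is a polytope in the ball $|y|\le R$ of a space of any dimension, $|a_j|\le1$, and $h$ is convex and piecewise linear. We assume $-L_j\le f_j''\le0$ on $[-R,R]$, and put $L=\sum L_j$ and $M_0=[-R,R]^n$.

COROLLARY 3. *For $\varepsilon\le LR^2$, the algorithm with secant bounds solves this problem with $n^{O((\log\log n)^2LR^2/\varepsilon)}$ linear programs.*

*Proof.* Condition (2) holds with $\Phi(t)=Lt^2/8$. There are $O(1+\log(LR^2/\varepsilon))$ terms in (3), and the cubes in them have side $t$ with $t^2>\varepsilon/(2\lambda_n^2L)$. Lemma 1(a) applies with $k\le\lceil8\lambda_n^2LR^2/\varepsilon\rceil$. □

### II. QUADRATIC PROGRAMS

Consider the minimization of $y^THy+c\cdot y$ over a polytope $P\subset R^n$, where the entries of $H$ lie in $[-1,1]$. We branch on the components of $Hy$, suitably scaled, and replace each product $y_j(Hy)_j$ by its McCormick underestimator [16]. Let $0<\varepsilon\le1$.

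COROLLARY 4. (a) *If $P\subset[-1,1]^n$ and each row of $H$ has at most $\Delta$ nonzero entries, $1\le\Delta\le n$, then the algorithm reaches the tolerance $\varepsilon n\Delta$ with*

$$\exp O\Big(\frac{n\log(2\Delta)\,(\log\log n)^2}{\varepsilon^2\Delta}\Big)$$

*linear programs.*

(b) *If $P$ lies in the standard simplex, then it reaches the tolerance $\varepsilon$ with $n^{O(\log n\,(\log\log n)^2/\varepsilon^2)}$ linear programs.*

*Proof.* (a) Take $x=Hy/\sqrt\Delta$ and $M_0=[-\sqrt\Delta,\sqrt\Delta]^n$. On $[-1,1]\times[r_j,s_j]$ the underestimator of $y_jx_j$ errs by at most $(s_j-r_j)/2$. So we may take $\Phi(t)=n\sqrt\Delta\,t/2$. The cubes in (3) then have side greater than $\varepsilon\sqrt\Delta/(2\lambda_n)$. Use Lemma 1(a) with $R^2=n$ and $t=\varepsilon\sqrt\Delta/(2\lambda_n)$. This gives $k=\lceil16\lambda_n^2n/(\varepsilon^2\Delta)\rceil$ and $n/k\le\Delta$.

(b) Take $x=Hy$ and $M_0=[-1,1]^n$. The underestimator of $y_jx_j$ is at least $r_jy_j$, so we may take $\Phi(t)=t$. Use Lemma 1(b) with $t=\varepsilon/(4\lambda_n)$.

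In both cases (3) has $O(\log(2/\varepsilon))$ terms. □

REMARKS. (i) Approximation schemes with comparable bounds have been designed for particular problems by sampling [3, 10, 14]. Corollary 4 shows that one branch and bound algorithm, with the usual relaxations, attains such bounds up to the factor $(\log\log n)^2$ in the exponent.

(ii) The value of a free two-prover game is given by a program of type (b). Under the Exponential Time Hypothesis [11], approximating that value within a small constant requires time $n^{(\log n)^{1-o(1)}}$ [1]. Under this hypothesis, therefore, no method has an essentially smaller exponent than that in (b).

## 6. Bisection and $\omega$-Subdivision

It remains to show that the classical rules have no such guarantee. Suppose that $f=h+\sum_jf_j$. Suppose also that $\beta(M)$ and $(\omega(M),\zeta(M))$ are the minimum and a minimizer, over the feasible points with $x\in M$, of the function obtained by replacing each $f_j$ by an underestimator. Assume that the $j$-th underestimator depends on $M$ only through its $j$-th side, and errs by at most $g>0$. The bounds of Section 5 have this form. Put

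$$q=\frac{f^*-\varepsilon-\beta(M_0)}g .$$

THEOREM 4. *Under these assumptions, an $\varepsilon$-certificate has at least $2^q$ leaves in each of the following cases:*

(a) *every subdivision of a rectangle $M$ is via $(\omega(M),J)$, for some index set $J$;*

(b) *the relaxation on $M_0$ has a minimizer whose $x$-part is the centre of $M_0$, and on every branch the first cut of each side is at its midpoint.*

*Proof.* (a) A subdivision that cuts $i$ sides produces $2^i$ rectangles, all containing $\omega(M)$. Only $i$ underestimators change, so each of these rectangles has a bound at most $\beta(M)+ig$. By induction from the leaves, there are at least $2^{(f^*-\varepsilon-\beta(M))/g}$ leaves below $M$.

(b) Walk down the tree. At the first cut of each side choose a child with equal probabilities. At every other cut choose a child that contains the centre of $M_0$. The centre always remains in the current rectangle. A leaf reached with $i$ sides cut has a bound at most $\beta(M_0)+ig$, so $i\ge q$. Its probability is $2^{-i}\le2^{-q}$. □

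Part (a) applies to every instance of this form, however the branching variables are selected. The $\omega$-subdivision is thus exponential whenever the gap at the root exceeds the tolerance by $\Omega(n)$ times the largest error of a single term.

For an example within the class considered in [22], take $\varepsilon=1/4$ and

$$\text{minimize }(4\lambda_n+1)\sum_jz_j-\frac1n\sum_jx_j^2\quad\text{s.t. }-z_j\le x_j\le z_j\le1 ,$$

with $M_0=[-1,1]^n$ and $\Phi(t)=t^2/4$. The objective is at least $4\lambda_n\|x\|_\infty$, and $f^*=0$. Hence $X(1)$ lies in a cube of side $1/(2\lambda_n)$, and $N(\lambda_n)=1$. The algorithm of Section 3 needs $O(n)$ linear programs.

On the other hand, $\beta(M_0)=-1$ and $g=1/n$. On an uncut side the secant is constant, so $\omega_j(M)=0$ is the midpoint. Every rule that cuts at $\omega_j(M)$, at the midpoint, or anywhere between the two therefore falls under (b), and needs at least $2^{3n/4}$ rectangles. This includes rule (12) and the safeguarded rule $(*)$ of [22].

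The difference also appears on standard instances. In Corollary 4(a), let $H$ be the adjacency matrix of a $\Delta$-regular graph, and let $c=0$ and $P=[-1,1]^n$. If a maximum cut contains the fraction $\mu$ of the edges, then $f^*=(1-2\mu)n\Delta$. The bound at the root is $-n\Delta$, it is attained at the origin, and $g=\Delta$.

With tolerance $\varepsilon n\Delta$, bisection and $\omega$-subdivision each need at least $2^{(2-2\mu-\varepsilon)n}$ rectangles. Take $\varepsilon=1/4$ and any such graph with $\mu\le3/4$ and $\Delta\ge n/10$. Both classical rules then need at least $2^{n/4}$ rectangles, while the algorithm of Section 3 uses $n^{O((\log\log n)^2)}$ linear programs with the same bounding operation.
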